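Claude

*Autonomous unpublished manuscript*

**Running title:** Matching margins for opportunistic data

# Matching Margins: A Short Proof of the Variance Reduction Brought by Opportunistic Data

### Abstract

Citizen science programs produce large numbers of species records with an unknown sampling effort. Giraud, Calenge, Coron and Julliard (2014) combined such records with a standardized survey in a Poisson model, and gave the limit variance of the maximum likelihood estimator of relative abundance as the opportunistic effort grows. In this paper, we give a short proof of their formula. Since the fitted and observed counts have the same margins, no residual can exceed the total count of the standardized survey. The limit of the estimator then follows directly from the law of large numbers, without solving or expanding the likelihood equations. We also show that the convergence holds in mean square, which justifies taking the limit of the variances. The proof covers arbitrary detection ratios, as well as species absent from the standardized protocol.

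## 1 Introduction

Ecologists often have two kinds of counts for the same area. Standardized surveys have a known sampling effort, but they are expensive and hence small. Opportunistic records are plentiful, but the effort behind them is unknown. Giraud et al. (2014) and, independently, Fithian et al. (2014) proposed to analyze both sources jointly over several species. Coron et al. (2017) later added habitat preferences to the first of these models. The benefit of a large biased sample has also been studied outside ecology (see Chen, 2026, for asymptotic normality results in exponential families).

The main theoretical result of Giraud et al. (2014) measures the gain from this combination. When the opportunistic effort tends to infinity, the variance for a given species is multiplied by the share of that species in the expected standardized count. The limit variance remains finite for a species that the standardized survey ignores.

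The only proof we know of is the original one, in their Appendix B.2. It uses a closed formula when all the detection ratios are equal. In the general case, it first bounds the total estimated abundance, with a separate computation when some species are not monitored. It then expands the likelihood equations in the inverse of the total opportunistic count, sums the expansions, solves for the total abundance and substitutes the result back. This gives the almost sure limit of the estimator, whose variance is then computed. The exchange of limit and variance is not discussed.

The purpose of this paper is to replace these computations by one observation on residuals. We start from a classical property of log-linear models: the fitted table has the same margins as the observed one (Birch, 1963; Haberman, 1973). In a nonnegative table with two columns, it implies that every residual is bounded by the total of either column. Here one column total stays fixed while the other grows, so the residuals of the large column are negligible. The model, the form of the limit and the variance formula are due to Giraud et al. (2014). Our contribution is this shorter derivation, together with a proof that the variances converge.

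## 2 Statistical modeling

### 2.1 Counts at one site

The counts of the species $i=1,\dots,I$ at the site $j$, in the standardized dataset ($k=0$) and the opportunistic dataset ($k=1$), are independent variables

$$X_{ijk}\sim\text{Poisson}(N_{ij}P_{ik}E_{jk}).$$

Here $N_{ij}$ is an abundance, $P_{ik}$ a detection/reporting probability and $E_{jk}$ an observational intensity. As in Section 3 of Giraud et al. (2014), the ratios $E_{j0}/E_{10}$ and $P_{i0}/P_{i1}$ are known. We fix a site $j$ and abbreviate their normalized parameters as

$$n_i=\widetilde N_{ij}=N_{ij}P_{i1}E_{10}\frac{P_{10}}{P_{11}},\qquad a_i=\widetilde P_{i0}\widetilde E_{j0}=\frac{P_{i0}P_{11}E_{j0}}{P_{i1}P_{10}E_{10}},\qquad t=\widetilde E_{j1}=\frac{E_{j1}P_{11}}{E_{10}P_{10}}.$$

With $X_i=X_{ij0}$ and $Y_i=X_{ij1}$, the model becomes

$$X_i\sim\text{Poisson}(a_in_i),\qquad Y_i\sim\text{Poisson}(t\,n_i).\tag{1}$$

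The $a_i\ge0$ are known, while the relative abundances $n_i\ge 0$ and the intensity $t>0$ are unknown. Distinct sites share no unknown parameter, so each site is fitted separately.

We call a species *monitored* when $a_i>0$, and we write $\mathcal M$ for the set of these species. Outside $\mathcal M$ we have $X_i=0$. Two totals will be used:

$$S=\sum_l X_l\sim\text{Poisson}(\mu),\qquad M=\sum_{l\in\mathcal M}Y_l\sim\text{Poisson}(tm),$$

where $\mu=\sum_l a_ln_l$ and $m=\sum_{l\in\mathcal M}n_l$. We assume $\mu>0$, as is needed for the variance formula to make sense. Then $m>0$ too.

The regime $E_{j1}\to\infty$ means that $t\to\infty$ with the $a_i$ and $n_i$ fixed. To speak of almost sure limits, we keep the $X_i$ fixed and take the $Y_i$ to be the values at time $t$ of Poisson processes with rates $n_i$, independent of each other and of the $X_i$.

### 2.2 Maximum likelihood estimation

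Up to a constant, the log-likelihood at $(\nu,\tau)\in[0,\infty)^I\times(0,\infty)$ is

$$\sum_l\big\{(X_l+Y_l)\log\nu_l+Y_l\log\tau-(a_l+\tau)\nu_l\big\},$$

with $0\log 0=0$. For a given $\tau$, it is largest at $\nu_l=(X_l+Y_l)/(a_l+\tau)$, where the likelihood is proportional to

$$g(\tau)=\tau^{M}\prod_{l\in\mathcal M}(a_l+\tau)^{-(X_l+Y_l)}.$$

When $S\ge1$ and $M\ge1$, the function $g$ tends to $0$ at both ends of $(0,\infty)$, so it has a maximizer $\hat t$. The estimators then satisfy the likelihood equations

$$(a_i+\hat t\,)\,\hat n_i=X_i+Y_i\quad\text{for all } i,\qquad\qquad \hat t\sum_l\hat n_l=\sum_lY_l.\tag{2}$$

The estimator $\hat n_i$ is the $\widehat N_{ij}$ of Giraud et al. (2014).

**Zero totals.** As usual in log-linear models, zero counts can push the maximum to the boundary (Fienberg and Rinaldo, 2012). If $S=0$, then $g$ is nondecreasing, and letting $\tau\to\infty$ gives $\hat n_i=0$ for all $i$. If $S\ge1$ and $M=0$, then $g$ is decreasing, and letting $\tau\to0$ gives $\hat n_i=X_i/a_i$ for $i\in\mathcal M$.

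For $i\notin\mathcal M$, the likelihood need not determine a finite estimate when $M=0$, and we set $\hat n_i=0$ on this event. Some convention is needed for the variance to exist at all: on $\{S\ge1,\ M=0,\ Y_i\ge1\}$, which has positive probability when $n_i>0$, the value $Y_i/\tau$ diverges as $\tau\to0$. Other natural conventions lead to the same result (see the end of Appendix A.2).

## 3 Theoretical gain of the combination

### 3.1 Limit variance

In Appendix A, we prove the following statement.

**Main result.** *In the model (1) with $\mu>0$, for every species $i$, monitored or not,*

$$\hat n_i\ \xrightarrow[t\to\infty]{}\ \frac{n_i}{\mu}\,S\qquad\text{almost surely and in }L^2.\tag{3}$$

*Consequently $\mathbf E[\hat n_i]\to n_i$, and*

$$\operatorname{var}(\hat n_i)\ \xrightarrow[t\to\infty]{}\ \frac{n_i^2}{\mu}=\frac{\widetilde N_{ij}^{\,2}}{\sum_l\widetilde P_{l0}\widetilde N_{lj}\widetilde E_{j0}}.\tag{4}$$

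The limit (4) is Formula (25) of Giraud et al. (2014). For a monitored species, the standardized data alone give the estimator $\hat n_i^0=X_i/a_i$, whose variance is $n_i/a_i$. Since $a_ln_l=N_{lj}P_{l0}E_{j0}$, we can rewrite (4) as

$$\operatorname{var}(\hat n_i)\ \xrightarrow[t\to\infty]{}\ \frac{n_i}{a_i}\times\frac{a_in_i}{\mu}=\operatorname{var}(\hat n_i^0)\times\frac{P_{i0}N_{ij}}{\sum_lP_{l0}N_{lj}},\tag{5}$$

which is their Formula (12).

The source of (3) is easy to describe. The estimates $\hat n_i$ are proportional to the fitted opportunistic counts, and their scale is fixed by the identity $\sum_la_l\hat n_l=S$. The fitted opportunistic counts stay within $S$ of the observed ones, which grow like $tn_i$. In the limit, the proportions between species are therefore exact, and only $S$ remains random.

### 3.2 Species absent from the standardized protocol

Consider a species with $a_i=0$ and $n_i>0$, and suppose that it had instead been monitored with a coefficient $a_i'>0$. The standardized data alone would have given the variance $n_i/a_i'$. By (4), the two datasets together would have given the limit variance $n_i^2/(\mu+a_i'n_i)$. The ratios of the actual limit variance $n_i^2/\mu$ to these two values are

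$$\frac{a_i'n_i}{\mu}\qquad\text{and}\qquad 1+\frac{a_i'n_i}{\mu}.$$

These are the two comparisons with an imaginary survey in Section 3.2 of Giraud et al. (2014).

## 4 Illustration

Table 1 shows the mechanism on artificial counts, for which (2) is solved by $\hat t=100$ and $\hat n=(2,\,4,\,0.5)$.

**Table 1.** Observed and fitted counts at one site. Species 3 is not monitored.

| Species | $a_i$ | $X_i$ | $Y_i$ | Fitted $a_i\hat n_i$ | Fitted $\hat t\hat n_i$ |
|---|---|---|---|---|---|
| 1 | 1 | 5 | 197 | 2 | 200 |
| 2 | 2 | 5 | 403 | 8 | 400 |
| 3 | 0 | 0 | 50 | 0 | 50 |
| Total | | 10 | 650 | 10 | 650 |

The fit redistributes the ten standardized records among the species and makes the opposite changes in the opportunistic column. However large that column may be, none of its entries can move by more than ten.

## 5 Discussion

### 5.1 Overview

Working with fitted counts reduces the limit of the estimator to the limit of a ratio. The same few lines apply to equal, unequal and zero detection ratios, and there is no remainder term to control. Monitored and unmonitored species need to be distinguished only for the convergence of moments.

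When all species are monitored, that last step could also be obtained from the bound on the total abundance in Giraud et al. (2014). When some are not, their bound is only asymptotic and does not control moments. The inequality (8) below fills this gap.

### 5.2 Limitations and extensions

For monitored species, our proof of (3) does not use the Poisson distribution or independence. It only requires that $Y_l/t\to n_l$ almost surely and that the fixed total $S$ be square integrable. Under these conditions, the same estimator has the limit variance $(n_i/\mu)^2\operatorname{var}(S)$. In particular, the reduction factor in (5) is unchanged for uncorrelated overdispersed counts with $\operatorname{var}(X_l)=\phi\,a_ln_l$, since both variances are multiplied by $\phi$.

Like the original result, ours assumes that the ratios $P_{i0}/P_{i1}$ are known. When they are estimated, the $a_i$ are replaced by random quantities that link the sites together, and (4) is not claimed in that setting.

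## Appendix A. Mathematical proofs

### A.1 Almost sure limit

If $S=0$, both sides of (3) are zero, so suppose that $S\ge1$. By the strong law of large numbers, almost surely $Y_l/t\to n_l$ for all $l$. In particular $M\ge1$ for all large $t$.

Whenever $S\ge 1$ and $M\ge1$, let $\hat Y_l=\hat t\,\hat n_l$ be the fitted opportunistic counts. Summing the first equation of (2) over the species and subtracting the second gives

$$\sum_l a_l\hat n_l=S.\tag{6}$$

Hence $a_l\hat n_l$ lies in $[0,S]$, as does $X_l$. Moreover $\sum_la_l\hat Y_l=\hat t\,S>0$. With the first equation of (2), these two facts give

$$|\hat Y_l-Y_l|=|X_l-a_l\hat n_l|\le S\qquad\text{and}\qquad \hat n_i=S\,\frac{\hat Y_i}{\sum_la_l\hat Y_l}.\tag{7}$$

Since $S$ does not depend on $t$, the inequality shows that $\hat Y_l/t\to n_l$. Dividing the numerator and the denominator of the ratio by $t$, we obtain $\hat n_i\to Sn_i/\mu$ almost surely.

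### A.2 Convergence of the variances

Set $D=|\hat n_i-Sn_i/\mu|$, which tends to $0$ almost surely. It remains to show that $\mathbf E[D^2]\to0$. The mean and variance of $\hat n_i$ then converge to those of $Sn_i/\mu$, which are $n_i$ and $n_i^2/\mu$ because $S\sim\text{Poisson}(\mu)$.

**Monitored species.** We have $0\le\hat n_i\le S/a_i$, by (6) when $S,M\ge1$ and by definition otherwise. As $\mathbf E[S^2]<\infty$, dominated convergence gives $\mathbf E[D^2]\to0$. This completes the proof of (5).

**Unmonitored species.** Suppose that $S,M\ge1$. For every $l\notin\mathcal M$ we have $X_l=a_l=0$, so $\hat Y_l=Y_l$ by (7). The second equation of (2) then gives $\sum_{l\in\mathcal M}\hat Y_l=M$. With $\alpha=\min_{l\in\mathcal M}a_l$, the ratio in (7) yields, for $i\notin\mathcal M$,

$$0\le\hat n_i\le\frac{S\,Y_i}{\alpha M}\quad\text{on }\{M\ge1\}.\tag{8}$$

This is also true when $S=0$, and $\hat n_i=0$ on $\{M=0\}$.

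We bound the negative moment of $M$ by the standard comparison with inverse factorials. Since $(k+1)(k+2)(k+3)\le24k^3$ for $k\ge1$,

$$\mathbf E\big[M^{-3};\,M\ge1\big]\le24\,e^{-tm}\sum_{k\ge1}\frac{(tm)^k}{(k+3)!}\le\frac{24}{(tm)^3}.$$

The variables $S$, $Y_i$ and $M$ are independent, and $\mathbf E[Y_i^3]=(tn_i)^3+3(tn_i)^2+tn_i\le(1+tn_i)^3$. Therefore

$$\mathbf E[\hat n_i^3]\le24\,\mathbf E[S^3]\left(\frac{1+tn_i}{\alpha\,t\,m}\right)^3,$$

so $\mathbf E[D^3]$ is bounded by a constant $C$ for $t\ge1$. For every $K>0$, it follows that

$$\mathbf E[D^2]\le\mathbf E\big[\min(D,K)^2\big]+C/K.$$

The first term tends to $0$ as $t\to\infty$, by bounded convergence. Letting $K\to\infty$ completes the proof of (3) and (4). ∎

**Remark on the convention.** For $i\notin\mathcal M$, the value $0$ on $\{M=0\}$ may be replaced by any rule bounded in absolute value by a fixed polynomial in the counts. The moments of the counts grow polynomially in $t$ while $\mathbf P(M=0)=e^{-tm}$, so the change tends to $0$ in $L^2$ by the Cauchy–Schwarz inequality. One may also condition on $\{M\ge1\}$, which divides the moments of $\hat n_i$ by $1-e^{-tm}$. In both cases (4) is unchanged.

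## References

Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. *Journal of the Royal Statistical Society, Series B* **25**, 220–233.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

Coron, C., Calenge, C., Giraud, C. and Julliard, R. (2017). Estimation of species relative abundances and habitat preferences using opportunistic data. arXiv:1706.08281.

Fienberg, S. E. and Rinaldo, A. (2012). Maximum likelihood estimation in log-linear models. *Annals of Statistics* **40**, 996–1023.

Fithian, W., Elith, J., Hastie, T. and Keith, D. A. (2014). Bias correction in species distribution models: pooling survey and collection data for multiple species. arXiv:1403.7274.

Giraud, C., Calenge, C., Coron, C. and Julliard, R. (2014). Capitalizing on opportunistic data for monitoring species relative abundances. arXiv:1407.2432. Section and formula numbers refer to the arXiv version of February 2015.

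Haberman, S. J. (1973). Log-linear models for frequency data: sufficient statistics and likelihood equations. *Annals of Statistics* **1**, 617–632.
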